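\documentclass[a4paper,12pt]{article}
\usepackage{amssymb,amsmath}
\usepackage{enumerate}
\newcommand{\head}[1]{\par\vspace{12pt}\noindent{\bf #1}}
\newcommand{\e}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}

\title{The Cost of the Lost Derivative: Entropy and Recovery of Smooth Preferences}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
This paper measures the class $C^1_*$ of functions whose derivative is a positive continuous multiple of a $C^1$ vector field. In $n\ge 3$ variables, its unit ball has metric entropy of order $\e^{-n/2}$, exactly as the unit ball of $C^2$ does. In two variables, the order is $\e^{-1}(\log(1/\e))^{3/2}$. For smoother non-vanishing fields, the derivative lost in Frobenius' theorem never affects the order of the entropy. The loss does matter when a non-degenerate $C^1_*$ function is recovered from $N$ values. The uniform error has order $N^{-1/n}$ for a cubic grid, $N^{-2/(n+1)}$ for random points, and $N^{-2/n}$ for the best points, the last up to a factor $N^{o(1)}$ if $n=2$. All lower bounds are attained by increasing and strictly quasi-concave functions.
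\end{abstract}

\section{Introduction}
In consumer theory, prices reveal only the direction of the gradient of a utility function $f$. Debreu (1972) therefore imposed smoothness on this direction, which leads to the equation
\begin{equation}\label{TDE}
Df(x)=\lambda(x)g(x),
\end{equation}
where $g$ is a $C^1$ vector field and $\lambda$ is positive and continuous. A derivative can be lost in passing from $g$ to $f$: Debreu (1976) reported an example with two goods in which no solution is $C^2$. Hosoya (2022) called the $C^1$ functions that satisfy (\ref{TDE}) for some such pair $C^1_*$ functions, and extended the second-order tests for quasi-concavity to them. Hosoya (2026) examined the loss for every order $k$, showing that an integrable non-vanishing $C^k$ field has local $C^k$ solutions whose level sets are $C^{k+1}$.

These results do not say how large the loss is. Should a $C^1_*$ function be counted as having one derivative or two? We ask how many bits are needed to describe such a function, and how many observations are needed to recover it.

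The first quantity is the metric entropy. The inclusions $C^2\subset C^1_*\subset C^1$ only place it between $\e^{-n/2}$ and $\e^{-n}$. We determine its order, allowing critical points, and we also treat non-vanishing $C^k$ fields (Theorem 1). The lost derivative costs nothing, with exactly one exception. The exception is $n=2$, $k=1$, the setting of Debreu's example, where the cost is a factor $(\log(1/\e))^{3/2}$. This factor yields a $C^1_*$ utility function that cannot be assembled from $C^2$ functions of two variables and $C^1$ functions of one variable (Corollary 1).

For the second quantity, the answer depends on where the function is observed (Theorem 2). In terms of the uniform error, a cubic grid sees one derivative, random points see $2n/(n+1)$ derivatives, and well chosen points see two. Nothing like this happens in $C^1$ or $C^2$, where grids are optimal and random points lose only a logarithm; see Krieg and Sonnleitner (2020).

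We know of no earlier estimates for this class. The closest work concerns other classes. Bronshtein (1976) found the order $\e^{-n/2}$ for the entropy of uniformly Lipschitz concave functions. Bonito et al.\ (2026) showed that tensor product grids need not be optimal for the $L^p$ recovery of convex functions. Mayer et al.\ (2015) treated ridge functions, whose level sets are parallel hyperplanes. Zhu and Mirzaei (2020) bounded the entropy of solution curves of differential equations, and Marzouk et al.\ (2024) studied the estimation of flow maps.

Our proofs borrow three ideas. The logarithm comes from the known entropy of functions with a bounded mixed derivative (Fact 2 below), which we transfer to $C^1_*$. Our sampling points are modeled on the sparse grids of Smolyak (1963). The lower bound for random points adapts the Lipschitz percolation argument of Dirr et al.\ (2010).

Subsection 2.1 defines the classes and states the facts on entropy that we quote. Subsection 2.2 proves the two theorems. Section 3 discusses consequences and open problems.

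\section{Main Results}

\subsection{Preliminaries}
Throughout, $n\ge 2$, $d=n-1$, and
\[U=]-2,2[^n,\quad K=[-1,1]^n,\quad W=]-2,2[^d.\]
We write points of $\R^n$ as $x=(\xi,t)$ with $\xi\in\R^d$. The symbol $|\cdot|$ denotes the maximum norm. For a $C^k$ function $u$, let $\|u\|_k$ be the supremum of the absolute values of all partial derivatives of order at most $k$ of the components of $u$. If $Y(\xi,c)$ and $\nabla_\xi Y(\xi,c)$ are both $C^k$, define
\[\|Y\|_{k,*}=\max\{\|Y\|_k,\|\nabla_\xi Y\|_k\}.\]
The letter $C$ denotes a positive constant that may change between occurrences. Unless stated otherwise, it depends only on $n$ and on the parameters $k,L$ introduced below. We write $a\asymp b$ if $a/C\le b\le Ca$.

For a set $\mathcal F$ of functions, the {\bf metric entropy} $H(\e,\mathcal F)$ is the logarithm of the least number of sets of diameter at most $\e$, in the supremum norm, that cover $\mathcal F$. When the domain includes $U$, we take the supremum over $K$, except in Fact 2. To {\bf record} a function to within $\e$ is to name a member of such a cover that contains it. The {\bf cost} of a record is the logarithm of the number of possibilities. All rates below change by a bounded factor when $\e$ does. Hence, we may lose constant factors in the accuracy, and restrict $\e$ to a geometric sequence. For $0<\e\le 1$, define
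\[\Phi_n(\e)=\begin{cases}
\e^{-1}(1+\log(1/\e))^{3/2} & \mbox{if }n=2,\\
\e^{-n/2} & \mbox{if }n\ge 3.
\end{cases}\]

\head{Fact 1} (Kolmogorov and Tikhomirov (1959)). Fix integers $s,m\ge 1$ and a cube in $\R^m$. The entropy of the set of functions on this cube with $\|u\|_s\le 1$ is at most a constant times $\e^{-m/s}$ for every $\e>0$, and has this order as $\e\to 0$.

\head{Fact 2} (Temlyakov (1998)). Let $\mathcal M$ be the set of functions $v$ on $\R^2$, $2\pi$-periodic in each variable, such that $v,\partial_1v,\partial_2v,\partial_2\partial_1v$ are continuous and bounded by $1$ in absolute value. Then, $H(\e,\mathcal M)\asymp\Phi_2(\e)$ as $\e\to 0$, for the supremum norm on $\R^2$.\footnote{The published statement is that the $m$-th entropy number of the bivariate class $\mathbf W^r_{\infty,\alpha}$ in $L_\infty$ has order $m^{-r}(\log m)^{r+1/2}$ if $r>1/2$; see formula (1.3) of Temlyakov (2016) and the paragraph after it. For $r=1$ and $\alpha=(1,1)$, this class and the uniform closure of $\mathcal M$ are contained in constant multiples of each other. The result builds on Kuelbs and Li (1993), the small ball inequality of Talagrand (1994), and Belinsky (1998).}

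\vspace{12pt}
Next, we define three classes of functions on $U$. The {\bf unit ball} $\mathcal B$ of $C^1_*$ consists of the $C^1$ functions $f$ with $|f|\le 1$ that satisfy (\ref{TDE}) for some $g$ with $\|g\|_1\le 1$ and some continuous $\lambda$ with $0<\lambda\le 1$. The field $g$ may vanish.

If $\partial_nf>0$, let $G_f=-\nabla_\xi f/\partial_nf$, which lists the marginal rates of substitution up to sign. For an integer $k\ge 1$ and $L\ge 1$, let $\mathcal R_k$ be the set of $f$ such that $f$ and $G_f$ are $C^k$ and
\[\partial_nf\ge 1/L,\quad \|f\|_k\le L,\quad \|G_f\|_k\le L.\]
Such an $f$ satisfies (\ref{TDE}) with $\lambda=\partial_nf$ and $g=(-G_f,1)$, and thus $\mathcal R_1\subset L^2\mathcal B$.

Finally, let $\mathcal Q_k$ be the set of $f\in\mathcal R_k$ such that all first partial derivatives are positive, $f(0,t)=t$, $|f|<2$ on $K$, and $g=(-G_f,1)$ satisfies
\begin{equation}\label{CURV}
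\langle w,Dg(x)w\rangle<0\quad\mbox{whenever }w\neq 0,\ \langle w,g(x)\rangle=0.
\end{equation}
By Theorem 2 of Hosoya (2022), these functions are strictly quasi-concave. For $x\in K$, the value $f(x)$ is the unique $t$ such that $(0,t)$ is indifferent to $x$. Therefore, lower bounds for $\mathcal Q_k$ concern preferences, and do not come from relabeling indifference surfaces. Our upper bounds hold for every $L\ge 1$. For lower bounds we assume that $L\ge L_0$, where $L_0$ is given in Lemma 2.

\subsection{Results}
We begin with the entropy.

\head{Theorem 1}. The following hold as $\e\to 0$.
\begin{enumerate}[1)]
\item $H(\e,\mathcal B)\asymp H(\e,\mathcal R_1)\asymp H(\e,\mathcal Q_1)\asymp\Phi_n(\e)$.
\item If $k\ge 2$, then $H(\e,\mathcal R_k)\asymp H(\e,\mathcal Q_k)\asymp\e^{-n/(k+1)}$.
\end{enumerate}

\head{Proof}. We use two lemmas to pass between a function and the family of its level sets. Put $r=1/(8nL^2)$.

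\head{Lemma 1}. Suppose that $f\in\mathcal R_k$, $x^*=(\xi^*,t^*)\in K$, and $|f(x^*)-c^*|\le r$. Let $\Omega=(\xi^*,c^*)+[-r,r]^n$. For each $(\xi,c)\in\Omega$, there is a unique $Y_f(\xi,c)$ such that $f(\xi,Y_f(\xi,c))=c$, and
\[|Y_f|\le 3/2,\quad 1/L\le\partial_cY_f\le L,\quad \|Y_f\|_{k,*}\le C.\]
Suppose that $\tilde f\in\mathcal R_k$ also satisfies $|\tilde f(x^*)-c^*|\le r$, and let $Z=Y_f-Y_{\tilde f}$. If $x=(\xi,t)\in U$ and $(\xi,f(x))\in\Omega$, then
\begin{equation}\label{COMP}
L^{-1}|Z(\xi,f(x))|\le|f(x)-\tilde f(x)|\le L|Z(\xi,f(x))|.
\end{equation}
Moreover, on $\Omega$,
\begin{equation}\label{RECT}
|Z(\xi,c)-Z(\xi,c')-Z(\xi',c)+Z(\xi',c')|\le C|\xi-\xi'||c-c'|.
\end{equation}

\head{Proof of Lemma 1}. For $(\xi,c)\in\Omega$, we have $|f(\xi,t^*)-c|\le dLr+2r\le 1/(4L)$. Because $\partial_nf\ge 1/L$, the equation $f(\xi,t)=c$ has exactly one solution, and it lies within $1/2$ of $t^*$. The implicit function theorem gives $\|Y_f\|_k\le C$ and
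\[\partial_cY_f=1/\partial_nf(\xi,Y_f),\quad \nabla_\xi Y_f=G_f(\xi,Y_f).\]
The second identity shows that $\|\nabla_\xi Y_f\|_k\le C$. If $c=f(x)$, then
\[\tilde f(x)-f(x)=\tilde f(\xi,Y_f(\xi,c))-\tilde f(\xi,Y_{\tilde f}(\xi,c)),\]
which implies (\ref{COMP}). The bound on $\partial_c\nabla_\xi Z$ implies (\ref{RECT}). $\blacksquare$

\vspace{12pt}
Call $u:W\times\R\to\R$ {\bf admissible} if $\|u\|_{k,*}\le 1/2$, $u(0,c)\equiv 0$, each $\partial u/\partial\xi_i$ is negative, and $D^2_\xi u$ is positive definite. The function
\[q(\xi)=\frac{1}{40d}\sum_{i=1}^d(e^{-\xi_i}-1)\]
satisfies $\|q\|_{k+1}\le 1/5$ on $W$. There is $\theta_0>0$ such that $q+u$ is admissible whenever $u(0,c)\equiv 0$ and $\|u\|_{k,*}\le\theta_0$.

\head{Lemma 2}. There exists $L_0$, depending only on $n$ and $k$, with the following property. If $u$ is admissible and $L\ge L_0$, then the equation $t=c+u(\xi,c)$ defines a function $c=f_u(\xi,t)$ in $\mathcal Q_k$. If $v$ is also admissible and $c=f_u(x)$, then
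\begin{equation}\label{COMP2}
\tfrac23|u(\xi,c)-v(\xi,c)|\le|f_u(x)-f_v(x)|\le 2|u(\xi,c)-v(\xi,c)|.
\end{equation}
Every $(\xi,c)$ with $|\xi|\le 1$ and $|c|\le 1/2$ arises in this way from some $x\in K$.

\head{Proof of Lemma 2}. The map $c\mapsto c+u(\xi,c)$ has derivative in $[1/2,3/2]$, and moves each point by at most $1/2$. Thus, $f_u$ is well defined, $\partial_nf_u\ge 2/3$, $f_u(0,t)=t$, $|f_u|\le 3/2$ on $K$, and the last claim holds. Furthermore,
\[G_{f_u}(\xi,c+u(\xi,c))=\nabla_\xi u(\xi,c).\]
Hence, $f_u$ and $G_{f_u}$ are bounded in $C^k$ by a constant depending only on $n,k$, and all first partial derivatives of $f_u$ are positive. A vector orthogonal to $g=(-G_{f_u},1)$ has the form $w=(a,\langle a,\nabla_\xi u\rangle)$. Differentiating the last identity in the direction $a$ gives $\langle w,Dg\,w\rangle=-\langle a,D^2_\xi u\,a\rangle$, which proves (\ref{CURV}). Finally, if $c'=f_v(x)$, then
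\[u(\xi,c)-v(\xi,c)=(c'+v(\xi,c'))-(c+v(\xi,c)),\]
and (\ref{COMP2}) follows. $\blacksquare$

\vspace{12pt}
Because $\mathcal Q_k\subset\mathcal R_k$ and $\mathcal R_1\subset L^2\mathcal B$, it suffices to bound the entropy of $\mathcal R_k$ and $\mathcal B$ from above, and that of $\mathcal Q_k$ from below.

\head{Step 1: level sets}. Let $\mathcal Y$ be the set of $Y$ on $[-1,1]^n$ with $\|Y\|_{k,*}\le 1$. If $d=k=1$, then $Y(\cos s_1,\cos s_2)$ belongs to $\mathcal M$, and thus $H(\e,\mathcal Y)\le C\Phi_2(\e)$.

Suppose that $dk>1$. Let $\e=2^{-(k+1)J}$ with $J\ge k$, and $\Xi_j=2^{-j}\Z^d\cap[-1,1]^d$. For $1\le j\le J$ and $\xi\in\Xi_j$, fix $\xi'\in\Xi_{j-1}$ with $|\xi-\xi'|\le 2^{-j}$. Integrating $\nabla_\xi Y$ along the segment from $\xi'$ to $\xi$ gives
\[\|Y(\xi,\cdot)-Y(\xi',\cdot)\|_k\le d2^{-j}.\]
Record this function of one variable to within $\e_j=\e/(J-j+1)^2$. For $\xi\in\Xi_0$, record $Y(\xi,\cdot)$ to within $\e_0=\e/(J+1)^2$. By Fact 1 and $d>1/k$, the total cost is at most
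\[C\sum_{j=0}^J2^{jd}\left(\frac{2^{-j}}{\e_j}\right)^{1/k}\le C\e^{-1/k}2^{J(d-1/k)}=C\e^{-n/(k+1)}.\]
If $Y$ and $\tilde Y$ have the same record, then $|Y-\tilde Y|\le\sum_j\e_j\le 2\e$ on $\Xi_J\times[-1,1]$. Fix $c$ and put $z=(Y-\tilde Y)(\cdot,c)$, so that $\|z\|_{k+1}\le 2$. Each point of $[-1,1]^d$ lies in a cube of side $k2^{-J}$ with vertices in $\Xi_J$. On this cube, $z$ is within $C\e$ of a Taylor polynomial of degree $k$. This polynomial is bounded by $C\e$ at the $(k+1)^d$ grid points of the cube, and these values determine it. By scaling and the equivalence of norms on polynomials, it is bounded by $C\e$ on the cube. Hence, $|z|\le C\e$, and $H(\e,\mathcal Y)\le C\e^{-n/(k+1)}$.

\head{Step 2: the class $\mathcal R_k$}. Cover $K$ by at most $C$ sets of the form $\{x\in K:|x-x^*|\le r/(2nL)\}$ with $x^*\in K$. For each set, record $c^*\in r\Z$ with $|f(x^*)-c^*|\le r/2$, and then record $Y_f$ on $\Omega$ to within $\e$. After rescaling, $Y_f$ belongs to $C\mathcal Y$. Every $x$ in the set satisfies $(\xi,f(x))\in\Omega$, and so (\ref{COMP}) shows that the record determines $f$ on $K$ to within $L\e$. Step 1 now gives the upper bounds for $\mathcal R_k$.

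\head{Step 3: the class $\mathcal B$}. Let $V=]-6n,6n[^n$. Let $\mathcal A$ be the set of $C^1$ functions $f$ on $V$ with $f(0)=0$ that satisfy (\ref{TDE}), where $0<\lambda\le 1$, $|g(0)|=1$, and all first partial derivatives of $g$ are bounded by $1/(12n^2)$. We first show that
\begin{equation}\label{LOCAL}
H(\e,\mathcal A)\le C\Phi_n(\e)\quad\mbox{for }0<\e\le 1.
\end{equation}
After one of finitely many permutations and reflections of the coordinates, we have $g_n(0)=1$. Because $|g-g(0)|\le 1/2$, the field $G=-(g_1,...,g_d)/g_n$ satisfies $|G|\le 3$ and $\|G\|_1\le C$. For $(\xi,t)\in U$, solve
\[\dot y(s)=\langle\xi,G(s\xi,y(s))\rangle,\quad y(1)=t.\]
The solution exists on $[0,1]$ and satisfies $|y|\le 2+6d<6n$. The function $f_0(\xi,t)=y(0)$ is $C^1$, and
\[\partial_nf_0(\xi,t)=\exp\left(-\int_0^1\langle\xi,\partial_nG(s\xi,y(s))\rangle ds\right)\in[1/C,C].\]
Because $f(s\xi,y(s))$ is constant in $s$, we have $f=\varphi\circ f_0$ on $U$, where $\varphi=f(0,\cdot)$ satisfies $\varphi(0)=0$ and $0<\varphi'\le 3/2$. Thus, $G_{f_0}=G$, and $f_0\in\mathcal R_1$ for some $L$ depending only on $n$. Recording $f_0$ by Step 2 and $\varphi$ by Fact 1 proves (\ref{LOCAL}).

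Now let $f\in\mathcal B$, with field $g$, and let $\e=4^{-J}$. A dyadic subcube of $K$ of generation $j$ has the form $z+\rho K$ with $\rho=2^{-j}$. Call it {\bf regular} if $\rho\le 1/(6n)$ and $|g(z)|\ge 12n^2\rho$. Starting from $K$, divide each non-regular cube of generation less than $J$ into its $2^n$ children. Every cube that appears is either $K$ or a child of a non-regular cube. Because $\|g\|_1\le 1$, it follows that $|g|\le C\rho$ on this cube, and that $f$ oscillates by at most $C\rho^2$ on it. We make three records.

First, record which cubes appear and which of them are regular. This costs at most $C2^{nJ}$.

Second, record the integer part of $f(z)/\e$ at the center of each cube that appears. Given the record of its parent, a cube of generation $j$ allows at most $C4^{J-j}$ values, and $K$ allows at most $C4^J$. The cost is at most
\[C\sum_{j=0}^J2^{nj}(J-j+1)\le C2^{nJ}.\]

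Third, for each regular cube that appears, record the function
\[x\mapsto\rho^{-2}(f(z+\rho x)-f(z))\]
to within $\e/\rho^2$. This function is defined on $V$, and equals $|g(z)|/\rho$ times a member of $\mathcal A$. Because $|g(z)|/\rho\le C$ and $\mathcal A$ is closed under multiplication by numbers in $]0,1]$, it belongs to $C\mathcal A$. By (\ref{LOCAL}), the cost is at most $C\Phi_n(\e/\rho^2)\le C\rho^n\Phi_n(\e)$. These cubes do not overlap, and so the numbers $\rho^n$ sum to at most $1$.

The set $K$ is covered by these regular cubes and by cubes of generation $J$, on which $f$ oscillates by at most $C\e$. Therefore, the records determine $f$ to within $C\e$. Since $2^{nJ}=\e^{-n/2}$, we obtain $H(\e,\mathcal B)\le C\Phi_n(\e)$.

\head{Step 4: the lower bound when $dk>1$}. Fix a smooth function $\psi$ on $\R^n$ supported in $]-1,1[^n$ with $\psi(0)=1$. For small $h$, the set $[1/4,1/2]^n$ includes $m\ge h^{-n}/C$ disjoint cubes $z^i+hK$. For $\sigma\in\{0,1\}^m$, let
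\begin{equation}\label{BUMP}
u=\theta h^{k+1}\sum_{i=1}^m\sigma_i\,\psi\left(\frac{\cdot-z^i}{h}\right).
\end{equation}
If $\theta>0$ is small enough, independently of $h$, then $q+u$ is admissible. By Lemma 2, the $2^m$ functions $f_{q+u}$ are at mutual distances at least $2\theta h^{k+1}/3$. Hence, $H(\e,\mathcal Q_k)\ge\e^{-n/(k+1)}/C$.

\head{Step 5: the lower bound when $d=k=1$}. A member of $\mathcal M$ need not have a bounded second derivative in its first variable. We repair this by smoothing it, and then stacking many thin copies.

Let $h$ be small. By Fact 2, there is a finite set $\mathcal S\subset\mathcal M$ with mutual distances greater than $4h$ and $\log\#\mathcal S\ge\Phi_2(h)/C$. Fix a smooth probability density $\eta$ supported in $[-1,1]$, and put
\[\bar v(s_1,s_2)=\int v(s_1-hs,s_2)\eta(s)ds\quad(v\in\mathcal S).\]
Then, $\bar v\in\mathcal M$, $|\bar v-v|\le h$, and $|\partial_1^2\bar v|\le C/h$. In particular, the functions $\bar v$ have mutual distances greater than $2h$. Fix a smooth function $\chi$ supported in $]0,9[$ and equal to $1$ on $[1,8]$. Let $m$ be the integer part of $1/(18h)$. For $(v_0,...,v_{m-1})\in\mathcal S^m$, define
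\begin{equation}\label{STACK}
u(\xi,c)=\theta h\,\xi\sum_{i=0}^{m-1}\chi(c/h-9i)\,\bar v_i(13\xi,c/h).
\end{equation}
The terms have disjoint supports, on which $0\le c\le 1/2$. We have $u(0,c)=0$ and
\[|u|+|\partial_\xi u|\le C\theta h,\quad |\partial_cu|+|\partial_c\partial_\xi u|+|\partial_\xi^2u|\le C\theta.\]
Thus, $q+u$ is admissible for small $\theta$. As $\xi$ runs over $[1/2,1]$ and $c/h-9i$ over $[1,8]$, both arguments of $\bar v_i$ run over a full period. Hence, different elements of $\mathcal S^m$ give functions $u$ that differ by at least $\theta h^2$ at some point of $[1/2,1]\times[0,1/2]$. By Lemma 2,
\[H(\theta h^2/2,\mathcal Q_1)\ge m\log\#\mathcal S\ge\Phi_2(h^2)/C,\]
which is the last bound required. $\blacksquare$

\vspace{12pt}
We turn to recovery. Let $\mathcal F$ be either $\mathcal R_1$ or $\mathcal Q_1$. For a finite set $P\subset U$, define
\[e(P)=\sup\Big\{\max_K|f-\tilde f|\ :\ f,\tilde f\in\mathcal F,\ f=\tilde f\mbox{ on }P\Big\}.\]
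Choosing any member of $\mathcal F$ that fits the values on $P$ gives an error of at most $e(P)$, and no method can guarantee an error below $e(P)/2$. Let $e_N$ be the infimum of $e(P)$ over sets of at most $N$ points.

\head{Theorem 2}. The following hold as $N\to\infty$.
\begin{enumerate}[1)]
\item If $P=h\Z^n\cap U$ has $N$ points, then $e(P)\asymp N^{-1/n}$.
\item If $P$ consists of $N$ independent uniform points in $U$, then, with probability tending to one,
\[N^{-2/(n+1)}/C\le e(P)\le CN^{-2/(n+1)}.\]
\item If $n\ge 3$, then $e_N\asymp N^{-2/n}$. If $n=2$, then for each $\delta>0$ there is a constant $C_\delta$ such that $N^{-1}/C\le e_N\le C_\delta N^{-1+\delta}$.
\end{enumerate}

\head{Proof}. We prove the lower bounds for $\mathcal Q_1$ and the upper bounds for $\mathcal R_1$. We need one further lemma for each purpose.

\head{Lemma 3}. Suppose that $p:W\to\R$ satisfies $\|p\|_2\le 1/4$, $p(0)=0$, $\partial_ip\le-a<0$ for all $i$, and $D^2p$ is positive definite. Suppose that $|c^*|\le 1/2$, $0<\delta\le 1$, and $|t-p(\xi)-c^*|\ge\delta$ for all $(\xi,t)\in P$. Then, $e(P)\ge\delta/C$, where $C$ may depend on $a$.

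\head{Proof of Lemma 3}. Fix a smooth function $\omega$ supported in $]-1,1[$ with $\omega(0)=1$, and let
\[v(\xi,c)=p(\xi)+\theta\delta\,\xi_1\,\omega((c-c^*)/\delta).\]
The added term is linear in $\xi$, and its norm $\|\cdot\|_{1,*}$ is at most $C\theta$. Thus, $p$ and $v$ are admissible if $\theta$ is small in terms of $a$. Since $f_p(\xi,t)=t-p(\xi)$, inequality (\ref{COMP2}) shows that $f_p=f_v$ on $P$, and that $\max_K|f_p-f_v|\ge 2\theta\delta/3$. $\blacksquare$

\head{Lemma 4}. Let $z$ be a function on a cube in $\R^d$ with $\|z\|_2\le M$, and let $\nu$ be in this cube. Suppose that each of the $2^d$ closed orthants with apex $\nu$ contains a point within distance $h$ of $\nu$ at which $|z|\le Mh^2$. Then, $|z(\nu)|\le CMh^2$.

\head{Proof of Lemma 4}. Every linear functional is nonpositive on some orthant with apex $0$. Hence, $\nu$ cannot be strictly separated from the chosen points, and it is a convex combination of them. Average Taylor's formula at $\nu$ with the weights of this combination. The linear terms cancel, and the claim follows. $\blacksquare$

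\head{The cubic grid}. The Lipschitz bound gives $e(P)\le Ch$. For $h\le 1$, let
\[p(\xi)=-\frac{1}{16d}\sum_{i=1}^d\xi_i+\frac{h}{256d^2}\sum_{i=1}^d\xi_i^2,\quad \sigma=\frac{h}{16d}.\]
For $(\xi,t)\in P$, the number $t-p(\xi)$ is within $\sigma/4$ of $\sigma\Z$. Lemma 3 applies with $a=1/(32d)$, $c^*=\sigma/2$, and $\delta=\sigma/4$. Since $N\asymp h^{-n}$, this proves 1).

\head{Random points: the lower bound}. We construct a convex surface that keeps away from all the sample points $x^i=(\xi^i,t^i)$. Put $\Gamma=\int_{\R^d}e^{4-|\zeta|}d\zeta$, and define $h$ by $Nh^{n+1}=1/(2\Gamma)$. For a constant $0<\theta\le 1$ to be chosen below, let
\[\zeta^i=\xi^i/h,\quad s^i=(t^i-q(\xi^i))/(\theta h^2).\]
The points $(\zeta^i,s^i)$ are independent, satisfy $|\zeta^i|<2/h$, and have density at most $1/(2\Gamma N)$. Call a sequence of distinct indices $i_1,...,i_m$ a {\bf chain} if
\[s^{i_1}<2,\quad s^{i_{l+1}}<s^{i_l}+4-|\zeta^{i_{l+1}}-\zeta^{i_l}|\quad(1\le l<m).\]
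Let $E$ be the set of last indices of chains. Every index in a chain belongs to $E$. Let $F(\zeta)$ be the maximum of $0$ and the numbers $s^i+2-|\zeta-\zeta^i|$, $i\in E$. Then, $F$ is $1$-Lipschitz.

If $j\in E$, then $F(\zeta^j)\ge s^j+2$. If $j\notin E$, then $j$ neither starts nor extends a chain, which implies that $F(\zeta^j)\le s^j-2$. Therefore,
\begin{equation}\label{AVOID}
|s^j-F(\zeta^j)|\ge 2\quad\mbox{for all }j.
\end{equation}

To bound $F$, note that the integral of $e^s$ over $\{(\zeta,s):s<s'+4-|\zeta-\zeta'|\}$ is $\Gamma e^{s'}$. Integrating over the points of a chain in reverse order, we obtain
\[\mathbb E\sum_{i\in E}e^{s^i}\le\sum_{m\ge 1}N^m(2\Gamma N)^{-m}\Gamma^{m-1}e^2(4/h)^d\le Ch^{-d}.\]
By Markov's inequality, $F\le 1/h$ everywhere, except with probability at most $Ch^{-d}e^{-1/h}$, which tends to zero.

Let $\bar F$ be the convolution of $F$ with a fixed smooth probability density supported in $[-1,1]^d$. Then, $|\bar F-F|\le 1$, and the first and second derivatives of $\bar F$ are bounded by $C$. Define
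\[p(\xi)=q(\xi)+\theta h^2(\bar F(\xi/h)-\bar F(0)),\quad c^*=\theta h^2\bar F(0).\]
We have $\|p-q\|_2\le C\theta$. Choose $\theta$ so small that $p$ satisfies the hypotheses of Lemma 3 with $a=e^{-2}/(80d)$. If $F\le 1/h$, then $0\le c^*\le h$. By (\ref{AVOID}),
\[|t^j-p(\xi^j)-c^*|=\theta h^2|s^j-\bar F(\zeta^j)|\ge\theta h^2.\]
Hence, $e(P)\ge h^2/C$, as required.

\head{Random points: the upper bound}. Now define $h$ by $Nh^{n+1}=A$, where the constant $A\ge 1$ will be chosen below. Let $m$ be the least integer not below $(\log N)^2$. A {\bf cell} is a closed cube of side $h$ with vertices in $h\Z^d$. A {\bf block} is a cube of side $2mh$ in $W$ that is a union of cells. A function $y$ {\bf misses} a cell if there is no $i$ such that $\xi^i$ is in the cell and $|t^i-y(\xi^i)|\le h^2$. Let $C_0$ be the bound for $\|Y_f\|_{1,*}$ in Lemma 1. We claim that the following hold with probability tending to one.
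\begin{enumerate}[(a)]
\item Every cube of side $h/m$ in $U$ contains a sample point.
\item For every block $S$, every $y:S\to[-3/2,3/2]$ with $\|y\|_2\le C_0$ misses fewer than $m^d/2$ cells of $S$.
\end{enumerate}

Each cube in (a) includes one of at most $C(m/h)^n$ fixed cubes of side $h/(2m)$. Since $N(h/m)^n=A/(hm^n)$ exceeds a positive power of $N$, a union bound proves (a).

For (b), record $y$ to within $h^2/2$. Its affine Taylor part at the center of $S$ costs at most $C\log N\le Cm^d$. The remainder, rescaled to $[-1,1]^d$, has $C^2$ norm at most $C(mh)^2$, and so it costs at most $Cm^d$ by Fact 1. Choose one representative for each record. If (b) fails, then there are a block, a representative $y'$, and a set of at least $m^d/2$ cells such that no sample point lies over these cells and within vertical distance $h^2/2$ of the graph of $y'$. This region lies in $U$ and has volume at least $m^dh^{n+1}/2$. The number of possible regions is at most
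\[Ch^{-d}\exp(Cm^d)\,2^{(2m)^d}\le\exp(C'm^d),\]
where $C'$ does not depend on $A$. Each region is empty with probability at most $\exp(-Am^d/(2\cdot 4^n))$. A sufficiently large $A$ therefore gives (b).

Suppose that (a) and (b) hold and that $N$ is large. Let $f,\tilde f\in\mathcal R_1$ agree on $P$, fix $x^*\in K$, and put $c^*=f(x^*)$. By (a), $|\tilde f(x^*)-c^*|\le r$, and so $Z$ is defined as in Lemma 1. By (\ref{COMP}),
\begin{equation}\label{ZERO}
Z(\xi^i,f(x^i))=0\quad\mbox{whenever }(\xi^i,f(x^i))\in\Omega.
\end{equation}
Choose a block $S$ containing $\xi^*$. It is included in $\xi^*+[-r,r]^d$. Divide $S$ into $m^d$ cubes of side $2h$, and call their centers {\bf nodes}.

Suppose that $|c-c^*|\le r/2$. If $Y_f(\cdot,c)$ does not miss a cell of $S$, then this cell contains some $\xi^i$ with $|f(x^i)-c|\le Lh^2$, and (\ref{ZERO}) gives $|Z(\xi^i,c)|\le Ch^2$. By (b), for more than half of the nodes, none of the $2^d$ cells around the node is missed. By Lemma 4, $|Z(\nu,c)|\le Ch^2$ at each such node $\nu$. This also holds for the level $c^*$, and two sets that each contain more than half of the nodes must meet. Thus, for each such $c$, there is a node $\nu$ with
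\begin{equation}\label{NODE}
|Z(\nu,c)|+|Z(\nu,c^*)|\le Ch^2.
\end{equation}

By (a), each orthant with apex $\xi^*$ contains some $\xi^i$ with $|x^i-x^*|\le h/m$. Take $c=f(x^i)$, so that $|c-c^*|\le Ch/m$, and choose $\nu$ as in (\ref{NODE}). Then, $|\xi^i-\nu|\le 3mh$, and (\ref{RECT}), (\ref{ZERO}), and (\ref{NODE}) imply that
\[|Z(\xi^i,c^*)|\le Ch^2+C\cdot mh\cdot\frac{h}{m}\le Ch^2.\]
Lemma 4 gives $|Z(\xi^*,c^*)|\le Ch^2$. By (\ref{COMP}), $|f(x^*)-\tilde f(x^*)|\le Ch^2$, which proves 2).

\head{The best points}. Let $P$ have at most $N$ points. Choose $h\asymp N^{-1/n}$ so that there are more than $N$ cubes in Step 4. One of them contains no point $(\xi,t-q(\xi))$ with $(\xi,t)\in P$. Let $u$ be the term of (\ref{BUMP}) for this cube, with $k=1$ and $\sigma_i=1$. By (\ref{COMP2}), $f_q$ and $f_{q+u}$ agree on $P$ and differ by at least $2\theta h^2/3$ on $K$. Hence, $e_N\ge N^{-2/n}/C$.

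For the upper bound, fix an integer $b\ge 4$, on which constants may now depend. For a large integer $J$, define
\[\tau_j=b^{-J}(3b)^{j-J},\quad P=U\cap\bigcup_{j=0}^J\left(b^{-j}\Z^d\times\tau_j\Z\right).\]
Then,
\begin{equation}\label{COUNT}
\#P\le Cb^{nJ}\sum_{j=0}^J(3b^{1-d})^{J-j}.
\end{equation}
Let $f,\tilde f\in\mathcal R_1$ agree on $P$, fix $x^*\in K$, and put $c^*=f(x^*)$. Because $P$ includes the cubic grid of mesh $b^{-J}$, the function $Z$ of Lemma 1 is defined when $J$ is large. Let $j_0$ be the least integer with $b^{-j_0}\le r$. For $j_0\le j\le J$, put
\[\Xi_j=b^{-j}\Z^d\cap(\xi^*+[-r,r]^d),\quad I=[c^*-r,c^*+r],\quad M_j=\max_{\Xi_j\times I}|Z|.\]
If $\xi\in\Xi_j$, then $Y_f(\xi,I)$ is an interval of length at least $2r/L\ge\tau_j$. Thus, each $c\in I$ is within $L\tau_j$ of some $c'\in I$ with $(\xi,Y_f(\xi,c'))\in P$, and $Z(\xi,c')=0$ by (\ref{COMP}). It follows that
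\[M_{j_0}\le C\tau_{j_0}\le Cb^{-j_0}\tau_{j_0}.\]
If $j>j_0$, choose $\xi'\in\Xi_{j-1}$ with $|\xi-\xi'|\le b^{1-j}$. Then, (\ref{RECT}) gives
\[M_j\le 2M_{j-1}+Cb^{-j}\tau_j.\]
Since $b^{-j}\tau_j=3^{j-J}b^{-2J}$, we conclude that
\[M_J\le Cb^{-2J}\sum_{j=j_0}^J(2/3)^{J-j}\le Cb^{-2J}.\]
Apply Lemma 4 to $Z(\cdot,c^*)$ and the vertices of a grid cube of side $b^{-J}$ that contains $\xi^*$. Together with (\ref{COMP}), this yields $e(P)\le Cb^{-2J}$.

If $n\ge 3$, take $b=4$. The sum in (\ref{COUNT}) is then bounded, and so $e_N\le CN^{-2/n}$. If $n=2$, then $\#P\le C(3b^2)^J$, and so $e_N\le CN^{-\gamma}$ with $\gamma=\log(b^2)/\log(3b^2)$. Because $\gamma\to 1$ as $b\to\infty$, we obtain 3). $\blacksquare$

\section{Remarks}
Theorem 1 does not follow from the smoothness of the individual level sets. Take $k=1$, and replace the terms of (\ref{BUMP}) by
\[\theta h^2\psi\left(\frac{\xi-\xi^i}{h},\frac{c-c^i}{h^2}\right).\]
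There is room for at least $h^{-n-1}/C$ such terms with disjoint supports. The first derivatives of their sum $u$, and also $D^2_\xi u$, are still bounded by $C\theta$. The computation in Lemma 2 therefore gives increasing and strictly quasi-concave functions, bounded in $C^1$, whose level sets are bounded in $C^2$. The entropy of the class of such functions is at least $\e^{-(n+1)/2}/C$. What reduces this to $\Phi_n(\e)$ is the bound on the derivative of $g$ across the level sets, that is, inequality (\ref{RECT}).

Next, we return to Debreu's example. The solution given by Hosoya (2022) can be written as
\[f(x)=x_2+\frac{x_1(\max\{x_2,0\})^2}{1-x_1x_2}.\]
Thus, near the origin, the failure of twice differentiability is due to one function of one variable. The logarithm in Theorem 1 shows that this is not so in general. Call a function a {\bf superposition} if it is obtained from $x_1,x_2$ by finitely many substitutions into $C^2$ functions on $\R^2$ and $C^1$ functions on $\R$.

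\head{Corollary 1}. If $n=2$, then there exists $f\in\mathcal Q_1$ that agrees on $K$ with no superposition.

\head{Proof}. We follow the entropy proof of the theorem of Vitushkin (1954), given in Kolmogorov and Tikhomirov (1959). Fix a pattern of substitutions and an integer $m\ge 1$. Consider the superpositions with this pattern whose intermediate values on $K$ lie in $[-m,m]$, and whose constituents have $C^2$ norm at most $m$ on $[-m,m]^2$, or $C^1$ norm at most $m$ on $[-m,m]$, respectively. Recording the constituents to within $\e$ determines the superposition to within a constant times $\e$. By Fact 1, this set and its uniform closure on $K$ have entropy $O(1/\e)$. Countably many such closed sets contain all superpositions.

The set $\mathcal D$ of $u$ with $u(0,c)\equiv 0$ and $\|u\|_{1,*}\le\theta_0$ is a closed ball in a Banach space. By (\ref{COMP2}), the map $u\mapsto f_{q+u}$ is continuous from $\mathcal D$ to the continuous functions on $K$. If every $f_{q+u}$ agreed with a superposition on $K$, then by Baire's theorem, one of the above closed sets would contain $f_{q+u}$ for all $u$ in some ball included in $\mathcal D$. Add the functions (\ref{STACK}), with $\theta$ sufficiently small, to the center of this ball. As in Step 5, the entropy of the closed set is then at least a positive constant times $\Phi_2(\e)$, which is a contradiction. $\blacksquare$

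\vspace{12pt}
Two questions remain open. First, for two goods, Theorem 2 determines the exponent of $e_N$ but not its exact order. Our loss comes from the factor $2$ in the recursion for $M_j$, which appears because points chosen in advance on different vertical lines need not lie on common level sets. We do not know whether $Ne_N$ is bounded by a power of $\log N$.

Second, Theorem 2 assumes that values of $f$ are observed. For $f\in\mathcal Q_1$ and $x\in K$, this amounts to asking the consumer for the point on the last axis that is indifferent to $x$. Market data reveal $G_f(x)$ instead. We do not know the best rate at which $f$ can be recovered from $N$ such observations.

\section*{Reference}

\begin{description}
\item{[1]} Belinsky, E. S. (1998) ``Estimates of Entropy Numbers and Gaussian Measures for Classes of Functions with Bounded Mixed Derivative.'' Journal of Approximation Theory 93, pp.114-127.

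\item{[2]} Bonito, A., Cohen, A., Dahmen, W., DeVore, R., Petrova, G., and Siegel, J. W. (2026) ``Sampling and Reconstruction of Convex Functions.'' arXiv:2606.04190.

\item{[3]} Bronshtein, E. M. (1976) ``$\e$-Entropy of Convex Sets and Functions.'' Siberian Mathematical Journal 17, pp.393-398.

\item{[4]} Debreu, G. (1972) ``Smooth Preferences.'' Econometrica 40, pp.603-615.

\item{[5]} Debreu, G. (1976) ``Smooth Preferences, A Corrigendum.'' Econometrica 44, pp.831-832.

\item{[6]} Dirr, N., Dondl, P. W., Grimmett, G. R., Holroyd, A. E., and Scheutzow, M. (2010) ``Lipschitz Percolation.'' Electronic Communications in Probability 15, pp.14-21.

\item{[7]} Hosoya, Y. (2022) ``Differential Characterization of Quasi-Concave Functions without Twice Differentiability.'' arXiv preprint.

\item{[8]} Hosoya, Y. (2026) ``An Equivalence Result on the Order of Differentiability in Frobenius' Theorem.'' arXiv:2512.24218.

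\item{[9]} Kolmogorov, A. N. and Tikhomirov, V. M. (1959) ``$\e$-Entropy and $\e$-Capacity of Sets in Function Spaces.'' Uspekhi Matematicheskikh Nauk 14(2), pp.3-86.

\item{[10]} Krieg, D. and Sonnleitner, M. (2020) ``Random Points Are Optimal for the Approximation of Sobolev Functions.'' arXiv:2009.11275.

\item{[11]} Kuelbs, J. and Li, W. V. (1993) ``Metric Entropy and the Small Ball Problem for Gaussian Measures.'' Journal of Functional Analysis 116, pp.133-157.

\item{[12]} Marzouk, Y., Ren, Z., Wang, S., and Zech, J. (2024) ``Distribution Learning via Neural Differential Equations: A Nonparametric Statistical Perspective.'' Journal of Machine Learning Research 25, pp.1-61.

\item{[13]} Mayer, S., Ullrich, T., and Vyb\'iral, J. (2015) ``Entropy and Sampling Numbers of Classes of Ridge Functions.'' Constructive Approximation 42, pp.231-264.

\item{[14]} Smolyak, S. A. (1963) ``Quadrature and Interpolation Formulas for Tensor Products of Certain Classes of Functions.'' Doklady Akademii Nauk SSSR 148, pp.1042-1045.

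\item{[15]} Talagrand, M. (1994) ``The Small Ball Problem for the Brownian Sheet.'' Annals of Probability 22, pp.1331-1354.

\item{[16]} Temlyakov, V. N. (1998) ``On Two Problems in the Multivariate Approximation.'' East Journal on Approximations 4, pp.505-514.

\item{[17]} Temlyakov, V. N. (2016) ``On the Entropy Numbers of the Mixed Smoothness Function Classes.'' arXiv:1602.08712.

\item{[18]} Vitushkin, A. G. (1954) ``On Hilbert's Thirteenth Problem.'' Doklady Akademii Nauk SSSR 95, pp.701-704.

\item{[19]} Zhu, Y. and Mirzaei, M. (2020) ``Classes of ODE Solutions: Smoothness, Covering Numbers, Implications for Noisy Function Fitting, and the Curse of Smoothness Phenomenon.'' arXiv preprint.
\end{description}

\end{document}
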